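# PrivIB: The Statistical Cost of Dimension Is Polylogarithmic for Attributed Graph Synthesis under Edge-and-Attribute Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synthetic attributed graph should retain the correlations among many node attributes and the way these attributes follow the edges. PrivAGS pursues this goal under a neighbor relation that protects one edge and one attribute value. We study the accuracy this relation allows when running time is unrestricted.

Consider $n$ records with $d$ attributes of at most $A$ values each, and a workload $Q$ of $[0,1]$-valued queries that each read at most $k$ attributes. We show that pure $\varepsilon$-differential privacy permits a synthetic table with expected maximum error at most $11\sqrt{\ln(1+kA)\ln(2|Q|)/(\varepsilon n)}$. The case $k=d$ covers arbitrary queries, so the factor $d$ in the sample complexity of record-level pure privacy becomes $\ln d$. This answers a question of Ghazi, Kumar, Manurangsi and Steinke. For small $\varepsilon$ and large workloads, the bound is optimal up to a constant when $k$ is at least logarithmic in $n$, and also for pairwise marginals.

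For graphs with a given degree bound, we obtain synthetic attributed graphs that preserve any workload of normalized attributed motif counts. For fixed $\varepsilon$ and motif size, the error is $\mathrm{polylog}(ndA)\sqrt{\ln(2|Q|)/n}$. All our mechanisms take exponential time.

CCS Concepts: • Security and privacy → Data anonymization and sanitization.

Additional Key Words and Phrases: per-attribute differential privacy, synthetic graph, information bottleneck

## 1 Introduction

In social and communication networks, each node carries a long list of personal attributes, and both the attributes and the links are sensitive. A differentially private (DP) synthetic graph lets analysts study such a network without access to it. The main obstacle is dimension. When a whole record of $d$ bits is protected, releasing even the $d$ attribute means requires $\Omega(d/\varepsilon)$ records under pure DP [14]. Under approximate DP it requires $\tilde\Omega(\sqrt d)$ records [5].

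PrivAGS [25] adopts a finer relation, called dimension attribute and edge (DAE) neighboring, in which one edge and one attribute value change. It aims to learn all pairwise dependencies without dividing the budget among them, and to preserve them together with degrees, clustering and homophily. This raises a basic question: *does protecting a single value remove the polynomial cost of dimension?*

**Existing Solutions.** PrivAGS evaluates its synthetic graphs experimentally. The closest theory is that of Ghazi et al. [10], who study the same relation on tables. For queries that read few attributes, they bound the error averaged over sets of attribute-disjoint queries, and they leave the maximum error as an open problem [10, Section 4.2]. Randomized response does control the maximum error, but its cost is exponential in the number of attributes a query reads. Table 1 compares these bounds.

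*Table 1. Records sufficient for error $\alpha$ on all $k$-way marginals of $d$ binary attributes, up to constants ($k\ge2$, $\varepsilon\le1$).*

| Method | Protected unit | Privacy | Error | Records |
|---|---|---|---|---|
| Multiplicative weights [10, 13] | record | concentrated | maximum | $\sqrt d\,k\ln d/(\varepsilon\alpha^2)$ |
| Fitzsimons [9] | record | pure | maximum | $dk\ln d/(\varepsilon\alpha^2)$ |
| Randomized response | value | pure | maximum | $(C/\varepsilon)^{2k}\ln d/\alpha^2$ |
| Ghazi et al. [10] | value | concentrated | averaged | $k^{3/2}\ln d/(\varepsilon\alpha^2)$ |
| This paper | value | pure | maximum | $k\ln k\ln d/(\varepsilon\alpha^2)$ |

**Challenge I: How to exploit the fact that only one value changes?** If we sample one record and perturb it lightly, a given value matters with probability $1/n$. Publishing the sample does not amplify pure privacy, because a long noisy record identifies its source. We therefore never publish it. We use its *expected log-likelihood* as the score of an exponential mechanism. This score has sensitivity only $\ln(1+kA)/n$.

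**Challenge II: How to keep the size of the output space out of the error?** The usual analysis of the exponential mechanism pays the logarithm of the number of candidates, which is at least linear in $d$. We instead fix a prior on inputs and fit the base measure of the mechanism by maximum likelihood. The optimality condition forces every posterior to be as concentrated as an average of many independent samples. The minimax theorem then removes the prior.

**Challenge III: How to protect an edge that joins two long attribute vectors?** Edges cannot be treated as records, since inserting one introduces $2d$ values at once. We sample nodes and use their induced subgraph, in which an edge affects at most three coordinates. Motif counts are nonlinear in this sample, so we need a further argument to transfer their concentration to the posterior.

We call the resulting mechanism PrivIB, after its connection with the information bottleneck. Our results are as follows.

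- We give a general construction that turns a noisy sample of low sensitivity into pure-DP synthetic data (Theorem 1).
- For every finite workload on tables, we bound the maximum error with logarithmic dependence on the dimension and the workload size (Theorem 2). For Boolean workloads, the VC dimension can replace $\ln|Q|$ at the price of logarithmic factors (Theorem 3).
- We synthesize attributed graphs that preserve arbitrary attributed motif counts. Privacy holds for all graphs, and accuracy holds for graphs with a given degree bound (Theorem 4).
- We prove lower bounds that match Theorem 2 up to a constant in explicit high-dimensional ranges (Theorem 5).

These are statistical results, and we give no polynomial-time algorithm.

## 2 Related Work

### 2.1 Graph Structure Publishing

Jorgensen et al. [16] and PrivAGS [25] fit generative models to noisy statistics of an attributed graph. Blocki et al. [2] answer individual queries on labeled graphs under a degree hypothesis, so a workload must be paid for by composition. Rutter et al. [23] combine randomized response on labels with edge privacy to release connectedness indices. Our motif estimator adapts the linear-programming truncation of Kasiviswanathan et al. [17]. We know of no earlier bound that is polylogarithmic in both $d$ and $|Q|$ for queries that read all attributes.

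### 2.2 Graph Attribute Publishing

Single-attribute privacy appears in [18] and is developed in [10]. For record-level pure DP on a universe of size $T$, Fitzsimons [9] proved the rate $\sqrt{\ln T\ln|Q|/(\varepsilon n)}$ conjectured by Nikolov and Ullman. Zou [26] obtained an $n^{-1/2}$ rate in time polynomial in the universe size. The case $d=k=1$ of Theorem 2 recovers the rate of [9] by a different proof, and we claim no priority for that case.

We do not use the threshold mechanism of PrivAGS. Equation (6) of [25] applies a bound proved for one factor to a product of many factors. Related difficulties with unlimited threshold tests are discussed in [20].

Our method combines several known ideas. Its private step is the exponential mechanism [21], whose link with rate–distortion theory was noted by Mir [22]. Privacy through Lipschitz likelihoods appears in [7]. Our fitting problem is a variational form of the information bottleneck [24], and its optimality condition is that of mixture maximum likelihood [19]. The resulting inequality is a strong data-processing inequality in the sense of [1]. What is new is the use of this optimality condition to prove accuracy for a private mechanism.

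## 3 Preliminaries

We write $\mu(g)$ for the mean of a function $g$ under a distribution $\mu$. The letters $c$ and $C$ denote positive absolute constants.

### 3.1 Differential Privacy

**Definition 1.** Let $\mathcal D$ be a finite set with a symmetric neighbor relation. A mechanism $\mathcal M$ is $\varepsilon$-DP if $\Pr[\mathcal M(X)\in S]\le e^\varepsilon\Pr[\mathcal M(X')\in S]$ for all neighbors $X,X'$ and all events $S$.

### 3.2 Rényi Differential Privacy

A mechanism is $(\lambda,r)$-RDP if its output laws on neighbors have Rényi divergence of order $\lambda>1$ at most $r$. Every $\varepsilon$-DP mechanism is $(\lambda,\lambda\varepsilon^2/2)$-RDP for all $\lambda$ [4]. Our upper bounds therefore apply to the privacy notion of PrivAGS. Conversely, by Pinsker's inequality, $(\lambda,r)$-RDP bounds the total variation distance between neighboring output laws by $\sqrt{r/2}$.

### 3.3 Differential Privacy for Attributed Graphs

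An *attributed graph* is a simple graph on $[n]$ in which each node $u$ has a record $x_u\in[A]^d$, where $A\ge2$. The records form its *table*. We put $L=\ln(2ndA)$.

**Definition 2 (DAE neighbors).** Two attributed graphs are neighbors if they differ in at most one edge and at most one table entry. Two tables are neighbors if they differ in at most one entry.

This relation contains that of [25].

**Definition 3 (Queries).** A *$k$-local query* is a function $q:[A]^d\to[0,1]$ that depends on at most $k\ge1$ attributes. Its value on a table $X$ is $q(X)=\frac1n\sum_u q(x_u)$.

A *motif query* of size $\ell$ consists of a connected graph $H$ on $[\ell]$ and a weight function $h$ with values in $[0,1]$. A *copy* of $H$ in $G$ is an injection $\varphi:[\ell]\to[n]$ that maps edges to edges. Its weight $h(\varphi)$ is an arbitrary function of the records and degrees of $\varphi(1),\dots,\varphi(\ell)$. For a degree bound $\Delta\ge1$, the value of the query is
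$$q(G)=\frac1{n\Delta^{\ell-1}}\sum_{\varphi}h(\varphi).$$
It lies in $[0,1]$ when $G$ has maximum degree at most $\Delta$.

The *error* of $\mathcal M$ on input $X$ is $\mathbb E\max_{q\in Q}|q(\mathcal M(X))-q(X)|$.

We use two standard facts. The first is the variational formula
$$\mu(g)-\mathrm{KL}(\mu\|\pi)\le\ln\pi(e^g),\quad\text{with equality for }\mu\propto\pi e^g.\tag{1}$$
The second is the maximal inequality. If $t>0$ and $\ln\mathbb Ee^{\pm tW_i}\le\psi$ for $i=1,\dots,R$, then
$$\mathbb E\max_i|W_i|\le(\ln(2R)+\psi)/t.\tag{2}$$

## 4 Overview of PrivIB

**Definition 4 (View).** A *view* assigns to each $X\in\mathcal D$ a distribution $P_X$ with full support on a finite set $\mathcal Z$. For a distribution $\nu$ on $\mathcal D$, let $P_\nu=\sum_X\nu(X)P_X$. The view has *sensitivity* at most $\sigma$ if
$$|P_X(\ln P_\nu)-P_{X'}(\ln P_\nu)|\le\sigma$$
for all neighbors $X,X'$ and all $\nu$.

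**Lemma 1.** *Equip $\mathcal Z$ with a metric, allowing infinite distances. Suppose that every function $\ln P_X$ is $\beta$-Lipschitz. Suppose also that the views of any two neighbors can be coupled at expected distance at most $\theta$. Then the sensitivity is at most $\beta\theta$.*

*Proof.* The inequalities $P_X(z)\le e^{\beta\,\mathrm{dist}(z,z')}P_X(z')$ are preserved by mixing, so $\ln P_\nu$ is $\beta$-Lipschitz. Take expectations under the coupling. ∎

Fix a view of sensitivity at most $\sigma$ and a public prior $\Pi$ on $\mathcal D$. Put
$$\Lambda=\frac{\varepsilon}{2\sigma},\qquad w_\nu(X)=\exp\big(\Lambda P_X(\ln P_\nu)\big).$$

**Stage 1: Base Measure Fitting.** Choose a finitely supported probability measure $a$ on distributions $\nu$ that maximizes $\Pi(\ln Z)$, where $Z=\sum_\nu a(\nu)w_\nu$. A maximizer exists, because the vectors $w_\nu$ form a compact subset of $(0,\infty)^{\mathcal D}$ and so have a compact convex hull. This stage does not read the input.

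**Stage 2: Model Selection.** On input $X$, draw $\nu$ with probability $a(\nu)w_\nu(X)/Z(X)$.

**Stage 3: Posterior Sampling.** Output a sample from the distribution proportional to $\Pi w_\nu/Z$.

**Privacy Budget Analysis.** Only Stage 2 reads the input. Between neighbors, each of $w_\nu$ and $Z$ changes by a factor of at most $e^{\Lambda\sigma}=e^{\varepsilon/2}$. The mechanism is therefore $\varepsilon$-DP on all of $\mathcal D$, including inputs outside the support of $\Pi$.

**Theorem 1.** *Let the input be drawn from $\Pi$. Conditionally on any outcome of Stage 2, the input and the output are independent samples from a distribution $\pi$ that satisfies*
$$\mathbb E_{X\sim\pi}\,e^{\Lambda P_X(g)}\le\big(P_\pi(e^g)\big)^{\Lambda}\qquad\text{for all }g:\mathcal Z\to\mathbb R.\tag{3}$$

For integer $\Lambda$, the right side is the exponential moment of a sum of $g$ over $\Lambda$ independent samples from $P_\pi$. Neither $|\mathcal D|$ nor $|\mathcal Z|$ appears.

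*Proof.* For any distribution $\mu$ on $\mathcal D$, moving $Z$ toward $w_\mu$ cannot increase the objective. Differentiating along this segment gives
$$\Pi(w_\mu/Z)\le1.\tag{4}$$
The average of the left side over $\mu\sim a$ is exactly $1$. Hence equality holds in (4) at every $\nu$ in the support of $a$.

Fix such a $\nu$. Then $\pi=\Pi w_\nu/Z$ is a probability distribution. By Bayes' rule it is the law of the input given $\nu$, and Stage 3 samples from it independently.

Inequality (4) now reads $\pi(w_\mu/w_\nu)\le1$. Apply (1) to the function $\ln(w_\mu/w_\nu)$, whose mean under $\mu$ is $\Lambda\,\mathrm{KL}(P_\mu\|P_\nu)$. This gives
$$\Lambda\,\mathrm{KL}(P_\mu\|P_\nu)\le\mathrm{KL}(\mu\|\pi)\qquad\text{for every }\mu.\tag{5}$$
Taking $\mu=\pi$ shows that $P_\nu=P_\pi$.

Finally, given $g$, let $\mu(X)\propto\pi(X)e^{\Lambda P_X(g)}$. The equality case of (1), followed by (5) and then (1) on $\mathcal Z$, yields
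$$\ln\mathbb E_\pi e^{\Lambda P_X(g)}=\Lambda P_\mu(g)-\mathrm{KL}(\mu\|\pi)\le\Lambda\big[P_\mu(g)-\mathrm{KL}(P_\mu\|P_\pi)\big]\le\Lambda\ln P_\pi(e^g).\qquad∎$$

**Proposition 1.** *Let $\mathcal C\subseteq\mathcal D$. Suppose that for every prior on $\mathcal C$, some $\varepsilon$-DP mechanism $\mathcal D\to\mathcal C$ has average error at most $\alpha$. Then a single $\varepsilon$-DP mechanism $\mathcal D\to\mathcal C$ has error at most $\alpha$ on every input in $\mathcal C$.*

*Proof.* The $\varepsilon$-DP mechanisms $\mathcal D\to\mathcal C$ form a compact polytope. The average error is bilinear in the mechanism and the prior, so the minimax theorem applies. ∎

Each upper bound below thus reduces to bounding $\mathbb E\max_q|q(X)-q(X')|$, where $X$ and $X'$ are independent samples from a distribution on $\mathcal C$ that satisfies (3).

**Time complexity analysis.** The mechanism of Proposition 1 solves a linear program with about $|\mathcal D||\mathcal C|$ variables. This is exponential in the length of the input.

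## 5 Attribute Synthesis

In this section $\mathcal C=\mathcal D$ is the set of all tables. The *row view* with noise $\eta$ picks a uniformly random record. Independently for each attribute, it then replaces the value by a uniform element of $[A]$ with probability $\eta$.

Changing one coordinate of the outcome changes its probability by a factor of at most $1+A(1-\eta)/\eta$. With shared randomness, the views of two neighbors differ in at most one coordinate, and only when the changed record is picked. Lemma 1 with the Hamming metric therefore allows
$$\sigma=\frac1n\ln\Big(1+\frac{A(1-\eta)}\eta\Big)\le\frac1n\ln\frac A\eta.\tag{6}$$

### 5.1 Finite Workloads

**Theorem 2.** *For every $\varepsilon>0$ and every finite workload $Q$ of $k$-local queries, there is an $\varepsilon$-DP mechanism that outputs a table of $n$ records and has, on every input, error at most*
$$11\sqrt{\frac{\ln(1+kA)\,\ln(2|Q|)}{\varepsilon n}}.$$

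*Proof.* Take $\eta=1/(k+1)$. By (6), $\Lambda=\varepsilon n/(2\ln(1+kA))$.

We first remove the bias caused by the noise. Let $U_j$ be the operator that averages a function over attribute $j$. The noise on that attribute acts on functions as $T_j=(1-\eta)I+\eta U_j$. These operators commute. Since $U_j^2=U_j$,
$$T_j^{-1}=\frac{I-\eta U_j}{1-\eta},\qquad\|T_j^{-1}\|_{\infty\to\infty}\le\frac{1+\eta}{1-\eta}=1+\frac2k.$$
If $q$ reads the set $S$ of attributes, put $g=\big(\prod_{j\in S}T_j^{-1}\big)(q-\frac12)$. Then $|g|\le e^2/2$, and $P_X(g)=q(X)-\frac12$ for every $X$.

Let $\pi$ satisfy (3). Hoeffding's lemma gives $\ln P_\pi(e^{sg})\le sP_\pi(g)+e^4s^2/8$ for all real $s$. Applying (3) to $tg/\Lambda$, we obtain
$$\ln\mathbb E_\pi\, e^{t(q(X)-\mathbb E_\pi q)}\le\frac{e^4t^2}{8\Lambda}\qquad(t\in\mathbb R).$$
For independent $X,X'\sim\pi$, the difference $q(X)-q(X')$ obeys twice this bound. By (2),
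$$\mathbb E\max_q|q(X)-q(X')|\le\min_{t>0}\Big(\frac{\ln(2|Q|)}t+\frac{e^4t}{4\Lambda}\Big)=e^2\sqrt{\frac{\ln(2|Q|)}\Lambda}.$$
Since $e^2\sqrt2<11$, Proposition 1 completes the proof. ∎

There are at most $(2d)^k$ binary $k$-way marginal queries, which gives the last row of Table 1.

For $k=A=2$, all pairwise marginals are preserved within $\alpha=O(\sqrt{\ln d/(\varepsilon n)})$. When $\alpha\le1$, continuity of entropy shows that all pairwise mutual informations are preserved with expected maximum error $O(\alpha\ln(e/\alpha))$. The dependency graph sought by PrivAGS can thus be read from the synthetic table, apart from pairs close to the threshold.

### 5.2 Workloads of Bounded VC Dimension

A Boolean workload of VC dimension $V$ can have $\ln|Q|$ of order $Vd$. Because (3) controls all exponential moments, a chaining argument removes this dependence as well.

**Theorem 3.** *Let $\varepsilon\le1$, and let $Q$ be a class of functions $[A]^d\to\{0,1\}$ of VC dimension $V\ge1$. There is an $\varepsilon$-DP mechanism that outputs a table and has, on every input, error*
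$$O\Big(\sqrt{\frac{VL}{\varepsilon n}}+\frac{VL\ln(2dL)}{\varepsilon n}\Big).$$

*Proof.* Take $\eta=1/(nd)$ and $\sigma=L/n$, so that $\Lambda=\varepsilon n/(2L)$. We may assume $V\le\Lambda$, since otherwise the bound is trivial. Note that $|P_X(q)-q(X)|\le1/n\le V/\Lambda$.

Fix $\pi$ satisfying (3). Write $p=P_\pi$ and $W(g)=P_X(g)-p(g)$, where $X\sim\pi$. By the triangle inequality, it suffices to bound $\mathbb E\max_q|W(q)|$.

Suppose $g$ takes values in $\{-1,0,1\}$ and $p(|g|)\le\delta$. For $s>0$ we have $\ln p(e^{\pm sg})\le\pm s\,p(g)+\delta s^2e^s$. By (3) and (2), any $R$ such functions satisfy
$$\mathbb E\max|W(g)|\le\frac{\ln(2R)}{\Lambda s}+\delta se^s.\tag{7}$$

Haussler's theorem [15] states that every $\delta$-separated subset of $Q$ in $L_1(p)$ has size at most $e(V+1)(2e/\delta)^V$. Let $\delta_j=\exp(-2^j)$. Then $Q$ contains a $\delta_j$-net $Q_j$ with $\ln|Q_j|\le CV2^j$. Let $q_j$ be a nearest point to $q$ in $Q_j$. Every point of $[A]^d$ has $p$-mass at least $(\eta/A)^d>e^{-dL}$. Hence $q_J=q$ for $J=\lceil\log_2(dL)\rceil$, and
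$$q=q_0+\sum_{j<J}(q_{j+1}-q_j).$$

For the terms $q_0$, apply (7) with $\delta=1$ and $s=\sqrt{V/\Lambda}$. They contribute $O(\sqrt{V/\Lambda})$.

At level $j$ there are at most $|Q_j||Q_{j+1}|$ differences, each with $L_1(p)$ norm at most $2\delta_j$. Apply (7) with
$$s=\min\big\{2^{j-1},\ \delta_j^{-1/4}\sqrt{V/\Lambda}\big\}.$$
Since $e^s\le\delta_j^{-1/2}$, this level contributes $O\big(V/\Lambda+2^j\delta_j^{1/4}\sqrt{V/\Lambda}\big)$. The series $\sum_j2^j\delta_j^{1/4}$ converges, so the total is $O(\sqrt{V/\Lambda}+JV/\Lambda)$. Proposition 1 completes the proof. ∎

## 6 Graph Reconstruction

Now $\mathcal D$ is the set of all attributed graphs on $[n]$, and $\mathcal C$ consists of those with maximum degree at most $\Delta$.

**Theorem 4.** *Let $\varepsilon\le1$, and let $Q$ be a finite workload of motif queries of size at most $b$. There is a mechanism that is $\varepsilon$-DP for DAE neighbors on all attributed graphs and outputs a graph in $\mathcal C$. On every input in $\mathcal C$, its error is*
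$$O\Big(\sqrt{\frac{b^3\,\Gamma^{b-1}L\ln(2|Q|)}{\varepsilon n}}\Big),\qquad\text{where }\ \Gamma\le C\min\Big\{\frac L\varepsilon,\ 1+\frac{L(b+L)}{\varepsilon\Delta}\Big\}.$$

### 6.1 Induced Subgraph View

We describe a graph by at most $3n^2d$ coordinates: its attribute values, the degree of each node, and one bit for each pair of nodes. Put
$$\rho=\frac\varepsilon{80L},\qquad\eta=\frac1{3n^4d}.$$
The view replaces each coordinate independently by a uniform value with probability $\eta$. It also draws a set $U$ that contains each node independently with probability $\rho$. Its outcome consists of $U$ and the noisy coordinates of the nodes and pairs inside $U$. The probability that any coordinate is replaced is at most $n^{-2}$.

We use the Hamming distance between outcomes with the same $U$, and infinite distance otherwise. Each coordinate has at most $nA$ values, so $\ln P_G$ is Lipschitz with constant $\ln(nA/\eta)\le5L$.

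DAE neighbors differ in at most four coordinates: one attribute value, two degrees and one pair. Each is visible with probability at most $\rho$. Lemma 1 gives $\sigma=20\rho L$, so $\Lambda=2$.

### 6.2 Motif Reconstruction

Define
$$D=\min\{\Delta,\ b+6\rho\Delta+2\log_2n\},\qquad\Gamma=\frac D{\rho\Delta}\ge1,\qquad\tau=\frac{b^3\Gamma^{b-1}}{n\rho}.$$
This $\Gamma$ satisfies the bound in Theorem 4.

**Lemma 2.** *Suppose $\tau\le1$. For each $q\in Q$ there is a function $f$ of the view such that, for every $G\in\mathcal C$,*

*(i) $|P_G(f)-q(G)|\le2/n$;*

*(ii) $\ln P_G(e^{tf})\le tP_G(f)+4\tau t^2$ whenever $|t|\le1/(2\tau)$.*

*Proof.* Let $q$ have size $\ell$. If $\ell>n$, take $f=0$. Otherwise put $\omega=1/(n\Delta^{\ell-1}\rho^\ell)$ and $B=\ell D^{\ell-1}$, so that $\ell^2\omega B\le\tau$. Define
$$f=\omega\cdot\max\Big\{\sum_\varphi h(\varphi)y_\varphi\ :\ 0\le y_\varphi\le1,\ \ \sum_{\varphi\ni u}y_\varphi\le B\text{ for every node }u\Big\}.$$
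Here $\varphi$ ranges over the copies of $H$ in the view, and $h$ is evaluated on the noisy coordinates.

(i) We always have $0\le f\le n\omega B\le n$. If no coordinate is replaced, then $f\le\omega\sum_{\varphi\subseteq U}h(\varphi)$, where the sum is over true copies. This last expression has mean $q(G)$. Hence $P_G(f)\le q(G)+1/n\le2$.

For the lower bound, call a true copy *light* if it lies in $U$ and each of its nodes has at most $D$ neighbors in $U$. A node belongs to at most $B$ light copies, as one sees by choosing its position in $H$ and extending along a spanning tree. So the indicator of the light copies is feasible whenever no coordinate is replaced.

Condition on $\varphi\subseteq U$. The number of neighbors in $U$ of a node of $\varphi$ is at most $\Delta$, and it is stochastically dominated by $b+\mathrm{Bin}(\Delta,\rho)$. The Chernoff bound $\Pr[\mathrm{Bin}(\Delta,\rho)\ge s]\le2^{-s}$, valid for $s\ge6\rho\Delta$, shows that it exceeds $D$ with probability at most $n^{-2}$. Therefore
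$$P_G(f)\ge q(G)\big(1-(\ell+1)n^{-2}\big)\ge q(G)-2/n.$$

(ii) The value $f$ is a function of independent variables. There is one for each node, consisting of its membership in $U$ and its noisy coordinates. There is also one for each pair, consisting of its noisy bit. Let $f_i$ be the value obtained by removing node $i$ from $U$, or by setting the bit of pair $i$ to zero. Then $f_i$ does not depend on variable $i$.

Take an optimal $y$ and discard the copies that use $i$. This shows that
$$0\le f-f_i\le\omega\sum_{\varphi\text{ uses }i}h(\varphi)y_\varphi\le\omega B.$$
A copy uses at most $\ell^2$ variables, so $\sum_i(f-f_i)^2\le\ell^2\omega Bf\le\tau f$.

The modified logarithmic Sobolev inequality [3, Theorem 6.6] states that, for such $f_i$ and all real $t$,
$$t\,\mathbb E[fe^{tf}]-\mathbb E[e^{tf}]\ln\mathbb E[e^{tf}]\le\sum_i\mathbb E\big[e^{tf}\phi(-t(f-f_i))\big],$$
where $\phi(x)=e^x-x-1$. We have $\phi(x)\le x^2$ for $|x|\le1$. Writing $K(t)=\ln P_G(e^{tf})$, we obtain $tK'-K\le\tau t^2K'$ for $|t|\le1/(2\tau)$. Equivalently, $(K/t)'\le\tau K'$.

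Integrating between $0$ and $t$ gives $(1-\tau t)K(t)\le tP_G(f)$, for either sign of $t$. Hence
$$K(t)-tP_G(f)\le\frac{\tau t^2P_G(f)}{1-\tau t}\le4\tau t^2.\qquad∎$$

Lemma 2 concerns the sampling of one fixed graph. The next lemma transfers its concentration to the posterior over graphs.

**Lemma 3.** *Let $\pi$ be a distribution on $\mathcal C$ that satisfies (3) with $\Lambda=2$, and let $f$ satisfy Lemma 2(ii). Then for $|t|\le1/(2\tau)$,*
$$\psi(t):=\ln\mathbb E_{G\sim\pi}\,e^{t(P_G(f)-P_\pi(f))}\le4\tau t^2.$$

*Proof.* Apply (3) to $g=t(f-P_\pi(f))$, and bound its right side using Lemma 2(ii). This gives $\psi(2t)\le2\psi(t)+8\tau t^2$. For $t>0$, this reads
$$\frac{\psi(2t)}{2t}\le\frac{\psi(t)}t+4\tau t.$$
Sum this inequality over the arguments $t/2,t/4,\dots$. Since $\psi(s)/s\to\psi'(0)=0$ as $s\to0$, we get $\psi(t)/t\le4\tau t$. For $t<0$, apply the same argument to $-f$. ∎

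*Proof of Theorem 4.* We show that the error is at most $13\sqrt{\tau\ln(2|Q|)}$. This is trivial unless $\tau\ln(2|Q|)\le1/2$, so assume that inequality. In particular $\tau\le1$.

Let $f_q$ be the estimator of Lemma 2 for $q$. Apply Lemma 3 and (2) with $t=\sqrt{\ln(2|Q|)/(4\tau)}$, which is at most $1/(2\tau)$. We get
$$\mathbb E_{G\sim\pi}\max_q|P_G(f_q)-P_\pi(f_q)|\le4\sqrt{\tau\ln(2|Q|)}.$$
For independent $G,G'\sim\pi$, Lemma 2(i) then gives
$$\mathbb E\max_q|q(G)-q(G')|\le8\sqrt{\tau\ln(2|Q|)}+\frac4n\le13\sqrt{\tau\ln(2|Q|)},$$
because $1/n\le\tau\le\sqrt\tau$. Proposition 1 completes the proof. ∎

**Example 1.** Let $Q$ contain the cumulative degree distribution, all pairwise attribute marginals on nodes and across edges, and the wedge and triangle counts. These statistics underlie the degree, edge affinity and clustering metrics of PrivAGS. Here $b=3$ and $|Q|=O(n+d^2A^2)$. One synthetic graph therefore preserves all of them, in the normalization of Definition 3, with error $O(\Gamma L/\sqrt{\varepsilon n})$. For fixed $\varepsilon$ this is $O(L^2/\sqrt n)$.

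## 7 Optimality Evaluation

The following lower bounds also apply to mechanisms that output only numerical answers. The proof combines reconstruction [8] with the random-workload packing method of [12, 14].

**Theorem 5.**

*(a) Let $A=2$, $d\ge2$ and $\varepsilon\le1/2$. Suppose that $d\ge C(\varepsilon n)^2$ and $\ln d\le\varepsilon n$. Consider a mechanism whose output laws on neighboring tables are within total variation distance $\varepsilon$, such as any $\varepsilon$-DP mechanism. On some table, its error on the pairwise marginals is at least $c\sqrt{\ln d/(\varepsilon n)}$.*

*(b) Let $\varepsilon\le1/8$, $2\le k\le d$ and $n\le A^{\lfloor k/2\rfloor}$. Let $R\ge\max\{2,C(\varepsilon n)^2\}$ satisfy $\ln(1+kA)\ln R\le\varepsilon n$. There is a workload of $R$ queries, each $k$-local, on which every $\varepsilon$-DP mechanism has worst-case error at least $c\sqrt{\ln(1+kA)\ln R/(\varepsilon n)}$.*

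**Lemma 4.** *There are constants $c_1,C_1>0$ with the following property. If $N\ge2$, $R\ge C_1(M\ln N)^2$ and $\ln R\le M$, then there are functions $h_1,\dots,h_R:[M]\times[N]\to\{0,1\}$ such that*
$$\max_j\Big|\sum_i\big(h_j(i,s_i)-h_j(i,s_i')\big)\Big|\ge c_1\sqrt{M\ln R}$$
*whenever $s,s'\in[N]^M$ differ in at least $M/8$ positions.*

*Proof.* Choose all values independently and uniformly. If $s$ and $s'$ differ in $M'\ge M/8$ positions, each sum is distributed as $\mathrm{Bin}(2M',\frac12)-M'$. By the standard lower bound on binomial tails, it is at least $t$ with probability at least $ce^{-Ct^2/M'}$, for $0\le t\le M'/4$.

For small $c_1$ and $t=c_1\sqrt{M\ln R}$, this probability is at least $cR^{-1/2}$. So all $R$ functions fail on the pair with probability at most $e^{-c\sqrt R}$. For large $C_1$, a union bound over the $N^{2M}$ pairs proves the lemma. ∎

*Proof of Theorem 5.* In both parts we choose an alphabet size $N$ and a group size $m$, and we put $M=\lfloor n/m\rfloor$. A uniformly random $s\in[N]^M$ is stored in $M$ groups of $m$ identical records. All other entries are fixed. We arrange that the workload determines the quantities
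$$v_j(s)=\frac mn\sum_ih_j(i,s_i),$$
while privacy prevents any $s_i$ from being guessed with probability above $3/4$.

(a) Take $N=2$, $m=\lfloor1/(2\varepsilon)\rfloor$ and $R=\lfloor(d-1)/2\rfloor$. Then $\varepsilon n\le M\le4\varepsilon n$, so Lemma 4 applies for large $C$. The records of group $i$ contain $s_i$ and the $2R$ public bits $h_j(i,1),h_j(i,2)$. Up to a known constant, each $v_j$ is a sum of two pairwise marginals.

Changing $s_i$ changes $m$ entries. It therefore moves the output law by at most $m\varepsilon\le1/2$ in total variation. So $s_i$ can be guessed with probability at most $3/4$.

(b) Take $N=1+\lceil k/2\rceil(A-1)$ and $m=\lfloor\ln N/(4\varepsilon)\rfloor\ge1$. Then $N\le1+kA\le N^4$ and $\ln R\le M\le8\varepsilon n/\ln N$, so Lemma 4 applies for large $C$.

The records of group $i$ encode $i$ in $\lfloor k/2\rfloor$ attributes. They encode $s_i$ in another $\lceil k/2\rceil$ attributes, as one of the $N$ words within Hamming distance one of a fixed word. Each $h_j$, extended by zero to other records, is then a $k$-local query.

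Changing $s_i$ changes at most $2m$ entries. It therefore changes output probabilities by a factor of at most $e^{2m\varepsilon}\le\sqrt N$. So $s_i$ can be guessed with probability at most $\sqrt N/N<3/4$.

To finish both parts, put $\gamma=c_1m\sqrt{M\ln R}/n$. Suppose that the $v_j(s)$ could be estimated with expected maximum error at most $\gamma/20$. With probability at least $0.9$, the error is then below $\gamma/2$. In that event, Lemma 4 shows that the best-fitting string differs from $s$ in fewer than $M/8$ positions. The expected fraction of correct positions is thus at least $0.9\cdot\frac78>\frac34$, a contradiction.

Since $mM\ge n/2$, we have $\gamma\ge c_1\sqrt{m\ln R/(2n)}$. Substituting the value of $m$ proves both claims. ∎

Theorem 2 is thus optimal up to a constant in both ranges.

By Section 3.2, part (a) also applies to RDP of a fixed order with budget $r\le1/2$. In the corresponding range of $d$, the optimal error for pairwise marginals is $\Theta\big(\sqrt{\ln d/(n\sqrt r)}\big)$.

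Table queries are motif queries of size one, so part (b) with $k=d$ is also a lower bound for graphs. Under its hypotheses, Theorem 4 is optimal up to a constant when $b$ is fixed, $\Delta\ge L^2/\varepsilon$ and $n\le\mathrm{poly}(dA)$.

## 8 Conclusion

When one edge and one attribute value are protected, the statistical cost of dimension is polylogarithmic. This holds for arbitrary table workloads and for motif workloads of fixed size on degree-bounded graphs, and it holds with pure privacy and synthetic output. All three upper bounds follow from the optimality condition of one likelihood problem.

Two questions remain open. For sparse graphs and small $\varepsilon$, we do not know whether the factor $\Gamma^{(b-1)/2}$ in Theorem 4 is necessary. We also do not know which workloads admit efficient mechanisms with these rates. For record-level privacy, efficient synthesis is impossible in general under cryptographic assumptions [6].
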